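\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\K{\mathbb{K}}
\newcommand\R{\mathbb{R}}
\newcommand\norm[1]{\|#1\|}
\newcommand\Haus{{\sf Haus}}
\DeclareMathOperator{\dest}{dest}
\let\tilde\widetilde

\title{A Short Proof of the Stability of the Morse-Smale Complex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient flow of a Morse function divides its domain into basins, one for each local mode. A theorem of Chen, Genovese and Wasserman states that, if the Hessian is positive in the directions normal to the basin boundaries, then a small perturbation moves these boundaries by at most a constant times the change in the gradient. We give a short proof. It follows one flow line to its first contact with a tube around the boundaries, and one normal vector to the last time at which the Hessian condition fails. It needs no estimates of travel times and no preliminary consistency result. It also uses two derivatives instead of three and gives the best asymptotic constant.
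\end{abstract}

\section{Introduction}

Let $f$ be a Morse function on a compact set $\K\subset\R^d$, and let $B$ be the set of points whose gradient ascent path does not end at a local mode. When $f$ is a density, $B$ separates the clusters of mode clustering. An estimate $\tilde f$ of $f$ has its own set $\tilde B$. Theorem~1 of \citet{CGW}, henceforth CGW, states that
\[
\Haus(\tilde B,B)=O\big(\norm{\nabla\tilde f-\nabla f}_\infty\big)
\]
when $\tilde f$ is close to $f$ in $C^3$ and the Hessian of $f$ is positive definite on the normal spaces of $B$. The last requirement is their Assumption (D). Their rates for clustering, regression and visualization all rest on this bound.

The idea of our proof is as follows. At a small distance $r$ from $B$, the field $\nabla f$ pushes away from $B$ with speed of order $r$. So does $\nabla\tilde f$, once $r$ exceeds a multiple of the gradient error. No ascent path of $\tilde f$ can therefore enter the tube of radius $r$ around $B$. But every path in $\tilde B$ ends inside this tube, so it was there from the start. The opposite inclusion follows by exchanging the two functions, provided that $\tilde f$ inherits (D). We show this by a brief compactness argument.

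\medskip\noindent
\emph{Main results.}
\begin{enumerate}
\item \emph{Stability (Theorem~\ref{thm:main}).} We prove the bound for perturbations that are small only in $C^2$, with an asymptotically optimal constant.
\item \emph{Persistence of (D) (Lemma~\ref{lem:open}).} Assumption (D) is open in the $C^2$ topology. Apart from the familiar persistence of critical points, this is the only lemma we need.
\item \emph{Domains that cut the complex (Theorem~\ref{thm:edge}).} As a supplement, we adapt the argument to the case where $B$ is truncated by the edge of $\K$.
\end{enumerate}

\noindent
\emph{Related work.}
The proof in CGW has two stages. The first bounds the gradient along flow lines and the time needed to approach a mode, and then makes the flow line estimates of \citet{AMP} uniform (their Lemmas 10--14). This locates $\tilde B$ roughly. The second stage obtains the rate from a pair of points that attain the Hausdorff distance. We keep one idea from that proof: inequality \eqref{eq:push} below is essentially the Taylor estimate in their Lemma~10 and in their second stage. Their Lemma~11 uses this estimate as a barrier for the flow of $f$. Using it as a barrier for the flow of $\tilde f$ replaces both stages. CGW also use the persistence of (D), which they assert without proof.

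\citet{ZC} use a related repulsion condition, together with uniqueness of projections, to analyze density peak clustering. \citet{FH} prove Hausdorff continuity of basin boundaries for a wider class of vector fields. On closed manifolds, the shadowing theorems for structurally stable flows \citep{Pil,HL} offer another route to linear bounds, but they are much deeper than anything used here.

Our devices are classical. First-contact arguments with nearest points come from the theory of invariant sets \citep{Bony}. The link between normals to a stable manifold and bounded solutions of the adjoint equation is familiar from \citet{Palmer}. Shifting time, normalizing and passing to a limit is a standard step in the study of dichotomies \citep{SS,Mane}. For critical points on $\partial\K$ we use the retraction argument of \citet{Waz}.

\section{Morse Theory}\label{sec:morse}

A $C^2$ function on $\K$ means the restriction of a $C^2$ function on $\R^d$, which we may take to have compact support. Write $g=\nabla f$ and $H=\nabla^2f$. The function $f$ is \emph{Morse} if $H$ is invertible at each critical point in $\K$. A critical point is a \emph{mode} if $H$ is negative definite there. The \emph{ascent path} $\pi_x$ solves $\pi_x'=g(\pi_x)$ with $\pi_x(0)=x$, and descent paths follow $-g$. For a critical point $c\in\K$, let
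\[
W(c)=\{x\in\R^d:\pi_x(t)\to c\text{ as }t\to\infty\}.
\]
The sets $W(c)\cap\K$ are the \emph{descending manifolds}.

Except in Theorem~\ref{thm:edge}, we adopt the conventions of Section~2 of CGW for both $f$ and $\tilde f$:
\begin{itemize}
\item[(C)] Ascent and descent paths that start in $\K$ stay in $\K$. For each critical point $c\in\K$ other than a mode, $W(c)\subset\K$.
\end{itemize}
The second sentence spells out their convention that a descending $k$-manifold, $k<d$, is a $k$-dimensional manifold. Indeed, it then contains a neighborhood of $c$ in $W(c)$, and the descent flow spreads this neighborhood over all of $W(c)$. Section~\ref{sec:edge} discusses what happens without (C).

We use two textbook facts; see, e.g., \citet[Chapters 1 and 2]{PdM}. First, each ascent path in $\K$ converges to a critical point $\dest(x)$, and $W(c)$ is open when $c$ is a mode. Hence the set of \emph{basin boundaries}
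\[
B=\{x\in\K:\dest(x)\text{ is not a mode}\}
\]
is compact. In the notation of CGW, $B=D_0\cup\dots\cup D_{d-1}$.

The second fact is the stable manifold theorem. There is a $C^1$ disc through $c$, tangent at $c$ to the negative eigenspace of $H(c)$, such that an ascent path converges to $c$ if and only if it eventually stays in the disc. Thus $W(c)$ is an immersed $C^1$ manifold, invariant under the flow. Let $T_x$ be its tangent space at $x$, so that $T_x=\R^d$ exactly when $c$ is a mode. For $x\in W(c)$,
\begin{equation}\label{eq:tangent}
g(x)\in T_x,\qquad
\lim_{t\to\infty}T_{\pi_x(t)}=T_c=\text{the negative eigenspace of }H(c).
\end{equation}

Along an ascent path, consider the variational equation and its adjoint,
\begin{equation}\label{eq:linear}
u'=H(\pi_x(t))\,u,\qquad v'=-H(\pi_x(t))\,v.
\end{equation}
By invariance of $W(c)$, the first carries $T_x$ onto $T_{\pi_x(t)}$. Since $H$ is symmetric, $u(t)^Tv(t)$ is constant. So the second carries $T_x^\perp$ onto $T_{\pi_x(t)}^\perp$.

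\section{Theoretical Analysis}

We write $\norm\cdot$ for the Euclidean and operator norms, and $A\oplus r=\{x:d(x,A)\le r\}$. The Hausdorff distance $\Haus(A,A')$ is the infimum of the $r$ for which $A\subset A'\oplus r$ and $A'\subset A\oplus r$. Let $\norm f_{j,\max}$ be the largest supremum norm on $\K$ of a $j$th order partial derivative of $f$, and let $\norm f^*_{\ell,\max}=\max_{j\le\ell}\norm f_{j,\max}$. Objects attached to $\tilde f$ carry a tilde, and we abbreviate
\[
\epsilon=\sup_{x\in\K}\norm{\tilde g(x)-g(x)},\qquad
\eta=\norm{\tilde f-f}^*_{2,\max}.
\]

\subsection{Stability of the Basin Boundaries}

We may suppose that $B$ is nonempty, since otherwise $\tilde B$ is also empty for small $\eta$, by Lemma~\ref{lem:crit}. The hypothesis of CGW is the following.

\medskip\noindent
{\bf Assumption (D):}
$H_{\min}=\inf\{v^TH(x)v:\ x\in B,\ v\perp T_x,\ \norm v=1\}>0$.

\begin{thm}[Stability of basin boundaries]\label{thm:main}
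Let $f,\tilde f$ be $C^2$ functions on $\K$ as in Section~\ref{sec:morse}. Assume that $f$ is Morse and satisfies {\rm(D)}, and fix $0<\kappa<H_{\min}$. If $\norm{\tilde f-f}^*_{2,\max}$ is below a threshold depending only on $f$, $\K$ and $\kappa$, then $\tilde f$ is Morse and
\[
\Haus(\tilde B,B)\le\frac\epsilon\kappa\le\frac{\sqrt d}{\kappa}\,\norm{\tilde f-f}_{1,\max}.
\]
\end{thm}

Since $\norm\cdot^*_{2,\max}\le\norm\cdot^*_{3,\max}$, this contains Theorem~1 of CGW. Applied to $-f$ and $-\tilde f$, it gives their companion statement for ascending manifolds.

\begin{remark}
The factor $1/\kappa$ cannot be replaced by a number below $1/H_{\min}$. Take $f(x)=-\cos x$ on $[0,4\pi]$, so that $B=\{0,2\pi,4\pi\}$ and $H_{\min}=1$. Let $\tilde f=f+\epsilon\psi$, where $\psi$ is smooth, supported near $2\pi$, and satisfies $\psi'(2\pi)=\max|\psi'|=1$. The middle point of $B$ moves by $\epsilon+o(\epsilon)$.
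\end{remark}

\subsection{Stability on Domains That Cut the Complex}\label{sec:edge}

Convention (C) cannot simply be dropped. For example, let
\[
\K=([-1,1]\times[-2,2])\cup([1,2]\times[0,2]),\qquad
f(x)=-\tfrac12x_1^2+\tfrac12x_2^2-\tfrac14x_2^4,
\]
and let $\tilde f(x)=f(x_1,x_2+s)$ with $s>0$ small. The ascent paths of both functions stay in $\K$, all critical points are interior, and (D) holds. Yet $B=[-1,2]\times\{0\}$ and $\tilde B=[-1,1]\times\{-s\}$.

The failure comes only from truncation. Let $W$ be the union of the $W(c)$ over the critical points $c\in\K$ other than modes, so that $B=W\cap\K$.

\begin{thm}[Truncated boundaries]\label{thm:edge}
In Theorem~\ref{thm:main}, replace {\rm(C)} by the assumptions that ascent paths of $f$ and $\tilde f$ stay in $\K$ and that $f$ has no critical point on $\partial\K$. If $\tilde f-f$ is sufficiently small in $C^2(\R^d)$, then
\begin{equation}\label{eq:edge}
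\tilde B\subset W\oplus(\epsilon/\kappa),\qquad B\subset\tilde W\oplus(\epsilon/\kappa).
\end{equation}
Suppose also that $g$ points strictly into $\K$, in the sense that $\K=\{\psi_1\ge0,\dots,\psi_m\ge0\}$ for $C^1$ functions with $g^T\nabla\psi_i>0$ on $\K\cap\{\psi_i=0\}$. Then $\Haus(\tilde B,B)=O(\epsilon)$.
\end{thm}

The last statement covers the regular upper level sets of a density, on which mode clustering is often carried out.

\section{Discussion}

The set $B$ may have corners and cusps, and nearest points in it need not be unique. This causes no trouble, because the first-contact argument differentiates only the distance to a single fixed point. Nor do we need to know how descending manifolds of different dimensions fit together, because a bound on a solution of the adjoint equation survives passage to a limit, whichever manifold contains the limit point.

For statistical applications, the gain is that only the first two derivatives of the estimator need to be consistent. The constant in Theorem~\ref{thm:main} is explicit. The threshold for $\eta$ comes from compactness and is not.

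\appendix
\section{Appendix: Proofs}

We begin with the persistence of critical points. This is standard in the interior of $\K$; we include a proof because (C) allows critical points on $\partial\K$.

\begin{lem}[Critical points]\label{lem:crit}
Let $f$ be Morse. As $\eta\to0$, every critical point $\tilde c\in\K$ of $\tilde f$ is within $o(1)$ of a critical point $c\in\K$ of $f$, and $\tilde H(\tilde c)=H(c)+o(1)$. In particular $\tilde f$ is Morse, and $\tilde c$ is a mode if and only if $c$ is. Conversely, every critical point $c\in B$ of $f$ is within $o(1)$ of such a $\tilde c$.
\end{lem}

\begin{proof}
The first assertion holds because $\norm g$ is bounded below on $\K$ outside any neighborhood of its finitely many zeros.

For the converse, write $x-c=(y,z)$ along the negative and positive eigenspaces of $H(c)$, and let $N=\{\norm y\le\rho,\ \norm z\le\rho\}$. On $N\cap\K$ we have $\tilde g(x)=H(c)(x-c)+o(\rho)+O(\epsilon)$. Take $\rho$ small and then $\eta$ small. Along descent paths of $\tilde f$ in $N\cap\K$, the derivative of $\norm y$ is then positive where $\norm y=\rho$, and that of $\norm z$ is negative where $\norm z=\rho$. The set $W(c)\cap N\subset\K$ contains a graph over the ball $\{\norm y\le\rho\}$. If every descent path from this graph left $N$, the $y$-coordinate of the exit point would give a continuous retraction of the ball onto its boundary, which is impossible. So one of these paths stays in $N\cap\K$, and it converges to a critical point of $\tilde f$.
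\end{proof}

\begin{lem}[Persistence of (D)]\label{lem:open}
Let $f$ be Morse and satisfy {\rm(D)}, and let $0<\lambda<H_{\min}$. If $\eta$ is small enough, then $v^T\tilde H(x)v>\lambda$ for all $x\in\tilde B$ and all unit vectors $v\perp\tilde T_x$.
\end{lem}

\begin{proof}
Otherwise there are functions $f_n$ with $\norm{f_n-f}^*_{2,\max}\to0$, points $x_n\in B_n$, and unit normals $v_n$ at $x_n$ such that
\begin{equation}\label{eq:bad}
v_n^TH_n(x_n)v_n\le\lambda\norm{v_n}^2.
\end{equation}
Let $x_n(t)$ and $v_n(t)$ evolve by the ascent flow and the adjoint equation of $f_n$, and let $c_n=\lim_{t\to\infty}x_n(t)$. By (D), the positive eigenvalues of $H$ at critical points are at least $H_{\min}$. By Lemma~\ref{lem:crit}, those of $H_n(c_n)$ exceed $\lambda$ for large $n$. The vector $v_n(t)$ remains normal, so by \eqref{eq:tangent} its direction approaches the positive eigenspace of $H_n(c_n)$. Hence there is a \emph{last} time at which $(x_n(t),v_n(t))$ satisfies \eqref{eq:bad}. Restart the clock at that time and rescale $v_n$ to unit length. Then \eqref{eq:bad} still holds at $t=0$, while $(\norm{v_n}^2)'=-2v_n^TH_nv_n<0$ for $t>0$. Thus $\norm{v_n(t)}\le1$ for all $t\ge0$.

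Along a subsequence, $(x_n(0),v_n(0))\to(x,v)$ with $x\in\K$, $\norm v=1$ and $v^TH(x)v\le\lambda$. By continuous dependence on bounded time intervals, the adjoint solution for $f$ that starts at $(x,v)$ satisfies $\norm{v(t)}\le1$ for all $t\ge0$.

Now let $u(t)$ solve the first equation in \eqref{eq:linear} with $u(0)\in T_x$. By \eqref{eq:tangent}, there is $a>0$ such that $(\norm u^2)'=2u^THu\le-a\norm u^2$ for large $t$. So $u(t)\to0$, and the constant $u(t)^Tv(t)$ must be zero. Therefore $v\perp T_x$. In particular $T_x\ne\R^d$, so $x\in B$, and (D) gives $v^TH(x)v\ge H_{\min}>\lambda$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda\in(\kappa,H_{\min})$, and choose $\delta>0$ such that $\norm{H(y)-H(q)}\le(\lambda-\kappa)/2$ whenever $\norm{y-q}\le\delta$. Take $\eta$ so small that Lemma~\ref{lem:open} applies, the distances in Lemma~\ref{lem:crit} are at most $\delta$, $\norm{\tilde H-H}\le(\lambda-\kappa)/2$ on $\K$, and $\epsilon/\kappa<\delta$. Let $(f_1,f_2)$ be either ordering of $(f,\tilde f)$, with gradients $g_i$, Hessians $H_i$ and boundaries $B_i$. It suffices to show that $B_2\subset B_1\oplus(\epsilon/\kappa)$.

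\smallskip
{\bf Part 1: The field $g_2$ points away from $B_1$.}
Let $x\in\K$ satisfy $\epsilon/\kappa<r=d(x,B_1)\le\delta$. Let $q$ be any nearest point of $B_1$, and put $v=x-q$. Then $v$ is normal to the descending manifold of $f_1$ through $q$. So $v^Tg_1(q)=0$ by \eqref{eq:tangent}, and $v^TH_1(q)v\ge\lambda r^2$ by (D) or Lemma~\ref{lem:open}. Since one of $g_1,g_2$ is $g$,
\begin{equation}\label{eq:push}
\begin{aligned}
v^Tg_2(x)=v^T\big(g_2(x)-g_1(q)\big)
&\ge v^T\big(g(x)-g(q)\big)-\epsilon r\\
&=\int_0^1v^TH(q+sv)\,v\,ds-\epsilon r
\ \ge\ \kappa r^2-\epsilon r\ >\ 0.
\end{aligned}
\end{equation}

{\bf Part 2: First contact.}
Let $x(t)$ be an ascent path of $f_2$ with $x(0)\in B_2$. Its limit $c$ is a critical point of $f_2$ other than a mode, so $d(c,B_1)\le\delta$ by Lemma~\ref{lem:crit}. Since $g_2(c)=0$, inequality \eqref{eq:push} forces $d(c,B_1)\le\epsilon/\kappa$.

Suppose that $d(x(0),B_1)>\epsilon/\kappa$, and pick $r$ with $\epsilon/\kappa<r<\min\{\delta,d(x(0),B_1)\}$. There is a \emph{first} time $\tau>0$ at which $d(x(\tau),B_1)=r$. Let $q\in B_1$ be nearest to $x(\tau)$. For $t<\tau$ we have $\norm{x(t)-q}>r=\norm{x(\tau)-q}$. Differentiating at $\tau$ gives $(x(\tau)-q)^Tg_2(x(\tau))\le0$, contrary to \eqref{eq:push}.
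\end{proof}

The proof of the main theorem is now complete. It remains to prove the supplement.

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Here $\eta$ denotes the $C^2(\R^d)$ norm of $\tilde f-f$, and $\epsilon$ is still measured on $\K$. Lemma~\ref{lem:crit} holds with the same proof, because now $N\subset\K$.

Every ascent path of $f$ in $\K$ visits the interior of $\K$, where its limit lies. By continuous dependence and compactness, there are $t_0,\delta_0>0$ such that, for small $\eta$, every ascent path of $f$ or $\tilde f$ from $\K\oplus\delta_0$ lies in $\K$ from time $t_0$ on. This has two consequences.
\begin{itemize}
\item[(a)] The set $W\cap(\K\oplus\delta_0)=\{x\in\K\oplus\delta_0:\pi_x(t_0)\in B\}$ is compact. So every $x\in\K$ with $d(x,W)<\delta_0$ has a nearest point in $W$. The same holds for $\tilde W$.
\item[(b)] An ascent path of either function that starts within $r\le\delta_0$ of $\K$ stays within $O(r)$ of $\K$. To see this, compare it on $[0,t_0]$ with the path from a nearest point of $\K$, using Gronwall's inequality.
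\end{itemize}

For small $\delta<\delta_0$ and small $\eta$, the conclusion of Lemma~\ref{lem:open} holds at all $x\in\tilde W\cap(\K\oplus\delta)$. Indeed, a sequence of counterexamples now has $d(x_n,\K)\to0$. By (b) this remains true after the clock is restarted, so the limit point again lies in $\K$ and the proof is unchanged. Taking $\tilde f=f$ gives the same conclusion on $W\cap(\K\oplus\delta)$.

Now repeat the proof of Theorem~\ref{thm:main}, measuring distances to $W_1$ instead of $B_1$. The point $q$ may lie outside $\K$, so in \eqref{eq:push} we compare the gradients at $x\in\K$:
\[
v^Tg_2(x)\ge v^T\big(g_1(x)-g_1(q)\big)-\epsilon r
=\int_0^1v^TH_1(q+sv)\,v\,ds-\epsilon r\ge\kappa r^2-\epsilon r.
\]
The last step holds because $\norm{H_1(q+sv)-H_1(q)}\le\lambda-\kappa$ for small $\eta$. Part~2 is unchanged and gives \eqref{eq:edge}.

Finally, suppose that $g$ points strictly inward. By compactness, there is $a>0$ such that, for small $\eta$, both $g^T\nabla\psi_i$ and $\tilde g^T\nabla\psi_i$ are at least $a$ at all points near $\K$ where $\psi_i\le0$. A point $q$ within $\epsilon/\kappa$ of $\K$ has $\psi_i(q)\ge-O(\epsilon)$ for all $i$, and its ascent paths stay near $\K$ by (b). So they enter $\K$ within time $O(\epsilon)$, after moving a distance $O(\epsilon)$. If $q\in W$, the path of $f$ enters at a point of $B$. If $q\in\tilde W$, the path of $\tilde f$ enters at a point of $\tilde B$. Together with \eqref{eq:edge}, this gives $\Haus(\tilde B,B)=O(\epsilon)$.
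\end{proof}

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2016)]{AMP}
E.~Arias-Castro, D.~Mason and B.~Pelletier.
On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm.
\emph{Journal of Machine Learning Research}, 17(43):1--28, 2016.

\bibitem[Bony(1969)]{Bony}
J.-M. Bony.
Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es.
\emph{Annales de l'Institut Fourier}, 19:277--304, 1969.

\bibitem[Chen et~al.(2017)]{CGW}
Y.-C. Chen, C.~R. Genovese and L.~Wasserman.
Statistical inference using the Morse-Smale complex.
\emph{Electronic Journal of Statistics}, 11:1390--1433, 2017. arXiv:1506.08826.

\bibitem[Fisher and Hiskens(2020)]{FH}
M.~W. Fisher and I.~A. Hiskens.
Hausdorff continuity of region of attraction boundary under parameter variation with application to disturbance recovery.
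arXiv:2010.03312, 2020.

\bibitem[Han and Lee(2004)]{HL}
Y.~Han and K.~Lee.
Inverse shadowing for structurally stable flows.
\emph{Dynamical Systems}, 19:371--388, 2004.

\bibitem[Ma\~n\'e(1977)]{Mane}
R.~Ma\~n\'e.
Characterizations of AS diffeomorphisms.
In \emph{Geometry and Topology}, Lecture Notes in Mathematics 597, pages 389--394. Springer, 1977.

\bibitem[Palis and de~Melo(1982)]{PdM}
J.~Palis and W.~de~Melo.
\emph{Geometric Theory of Dynamical Systems: An Introduction}. Springer, 1982.

\bibitem[Palmer(1984)]{Palmer}
K.~J. Palmer.
Exponential dichotomies and transversal homoclinic points.
\emph{Journal of Differential Equations}, 55:225--256, 1984.

\bibitem[Pilyugin(1997)]{Pil}
S.~Yu. Pilyugin.
Shadowing in structurally stable flows.
\emph{Journal of Differential Equations}, 140:238--265, 1997.

\bibitem[Sacker and Sell(1974)]{SS}
R.~J. Sacker and G.~R. Sell.
Existence of dichotomies and invariant splittings for linear differential systems I.
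\emph{Journal of Differential Equations}, 15:429--458, 1974.

\bibitem[Wa\.zewski(1947)]{Waz}
T.~Wa\.zewski.
Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires.
\emph{Annales de la Soci\'et\'e Polonaise de Math\'ematique}, 20:279--313, 1947.

\bibitem[Zhang and Chen(2026)]{ZC}
Y.~Zhang and Y.-C. Chen.
Gradient-guided density peak clustering.
arXiv:2610.01050, 2026.

\end{thebibliography}

\end{document}
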